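\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\be}{\bs{e}}
\newcommand{\bff}{\bs{f}}
\newcommand{\bg}{\bs{g}}
\newcommand{\T}{\textnormal{T}}
\newcommand{\HH}{\textnormal{H}}
\newcommand{\blk}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vct}{vec}
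\DeclareMathOperator{\mat}{Mat}

\begin{document}

\title{Semidefinite programs as nuclear norms of order three tensors with two or three slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral norm and the nuclear norm of an $\ell\times m\times n$ tensor can both be computed to any number of digits in polynomial time if $\ell$ is fixed. The practical method for the former needs only singular values, while that for the latter calls a semidefinite solver. We ask how much of semidefinite optimization the nuclear norm contains, and show that it contains all of it. Exact semidefinite feasibility reduces in polynomial time to deciding whether the nuclear norm of a tensor with three slices equals an explicit rational lower bound. Moreover, every projection of a compact spectrahedron is a section of a face of the unit ball for some such format. With two slices, the faces are spectrahedra and dual certificates can be checked in polynomial time. Two slices nevertheless suffice if an error is allowed: minimizing the nuclear norm over any affine space of symmetric $n\times n$ matrices reduces to one evaluation of the nuclear norm of a $2\times N\times N$ tensor, where $N\le200n^2$ whatever the accuracy. It follows that exact separability in $\C^2\otimes\C^n$ is at least as hard as semidefinite feasibility, and that approximation schemes for the nuclear norm cannot be fully parallelized unless $\mathsf{PSPACE}=\mathsf{EXP}$. In contrast, the spectral norm can be compared exactly with a rational number in $\mathsf{NC}$ for every fixed $\ell$.
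\end{abstract}

\section{Introduction}\label{sec:introduction}

Many problems that are routine for matrices are NP-hard for tensors of order three~\cite{HL13}. Tensors with a few matrix slices stand between the two. Hu, Jiang and Li~\cite{HJL22} proved that, for the spectral norm and the nuclear norm, these tensors are on the easy side: both norms can be computed in polynomial time if the number of slices is fixed. They concluded from duality that the two norms have the same complexity. Their algorithms are not alike, however. One computes singular values at the points of a spherical grid, and the other solves a large semidefinite program. This paper asks whether the difference lies in the problems themselves. Which semidefinite programs can be solved by evaluating the nuclear norm of a tensor with a fixed number of slices, and how many slices does it take?

For $\TT=(T_1|T_2|\dots|T_\ell)\in\R^{\ell\times m\times n}$ with slices $T_i\in\R^{m\times n}$, the spectral norm is
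$$
\|\TT\|_\sigma:=\max\left\{\langle\TT,\bx\otimes\by\otimes\bz\rangle:\|\bx\|=\|\by\|=\|\bz\|=1\right\},
$$
and the nuclear norm is its dual,
\begin{equation}\label{eq:nnorm}
\|\TT\|_*:=\min\left\{\sum_k\lambda_k:\TT=\sum_k\lambda_k\,\bx_k\otimes\by_k\otimes\bz_k,\ \lambda_k>0,\ \|\bx_k\|=\|\by_k\|=\|\bz_k\|=1\right\}.
\end{equation}
Both are NP-hard when all three dimensions grow~\cite{HLZ10,HL13,FL18}. For fixed $\ell$, the result of~\cite{HJL22} approximates them within $\epsilon$ in time polynomial in the input size and $\ln\frac1\epsilon$. The step from the spectral norm to the nuclear norm is due to Friedland and Lim~\cite{FL16}. It rests on the ellipsoid method, which is both approximate and sequential.

Further work has reduced the nuclear norm to semidefinite optimization in several ways. Besides the fully polynomial-time approximation scheme (FPTAS) in~\cite{HJL22}, there are relaxations by sphere coverings~\cite{HHJL23}. Chen, Zhang and Jiang~\cite{CZJ26} recently showed that at most $\ell mn$ points of the sphere, depending on the tensor, give the exact value. For $\ell=2$, Friedland and Li~\cite{FL23} obtained an explicit semidefinite program through the dual of the numerical radius, building on Ando~\cite{A73} and Mathias~\cite{M93}. These programs are very special, since all their data sit in $\ell$ matrices and there is no place for a list of linear constraints. We are not aware of a published reduction in the opposite direction.

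We give two such reductions. The first is exact. \emph{Semidefinite feasibility} asks, for rational symmetric matrices $B,A_1,\dots,A_p$, whether
\begin{equation}\label{eq:lmi}
B+\sum_{j=1}^py_jA_j\succeq O
\end{equation}
has a real solution. Whether it can be decided in polynomial time is a long-standing open problem~\cite{R97,PK97}, and it is at least as hard as comparing numbers given by arithmetic circuits~\cite{TV08}. We reduce it to the question whether $\|\TT\|_*\le\alpha$ for a tensor with three slices, where $\|\TT\|_*\ge\alpha$ is known in advance from an explicit dual solution (Theorem~\ref{thm:exact}). With two slices, the tightness of a given dual solution can be decided in polynomial time (Proposition~\ref{thm:faces}). The proof uses the known link between nuclear norms and separable quantum states~\cite{R00,DFLW17}, and it also gives a lower bound for separability when one party is a qubit. The NP-hardness theorem of Gurvits~\cite{G03} needs both local dimensions to grow. The theorem of Fawzi~\cite{F21}, that separable states in general have no semidefinite representation, concerns the converse question.

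The second reduction allows an error and needs only two slices (Theorem~\ref{thm:approx}). The format of the tensor is independent of the error $\epsilon$, and its entries grow only polynomially in $\frac1\epsilon$. Together with~\cite{FL23}, this makes the nuclear norm of a pair of matrices a complete problem for approximate semidefinite optimization.

The rest of the paper has three parts. Section~\ref{sec:exact} treats exact computation, and Section~\ref{sec:approx} treats approximation and its consequences for parallel algorithms. Section~\ref{sec:conclusion} collects the transitions and the questions left open.

\section{Exact complexity}\label{sec:exact}

Vectors are written in boldface, matrices in capitals and tensors in calligraphic letters. A norm without a subscript is the Euclidean or Frobenius norm. We write $\BS^n$ for the real symmetric $n\times n$ matrices, $\be_a$ for the standard unit vectors, $A^{\HH}$ for the conjugate transpose, and $\boxtimes$ for the Kronecker product. A spectrahedron is the solution set of a system~\eqref{eq:lmi}. The class $\mathsf{NC}$ consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth.

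A tensor $\Z$ with $\|\Z\|_\sigma\le1$ gives the lower bound $\|\TT\|_*\ge\langle\Z,\TT\rangle$, and we call it a \emph{certificate} of $\TT$ if equality holds. Since the minimum in~\eqref{eq:nnorm} is attained, this happens if and only if $\TT$ has a decomposition as in~\eqref{eq:nnorm} with
\begin{equation}\label{eq:tight}
\langle\Z,\bx_k\otimes\by_k\otimes\bz_k\rangle=1\quad\mbox{for all }k.
\end{equation}

\subsection{Three slices}

Let $\mat$ be the linear bijection from $\R^{3\times3N\times N}$ to $\R^{3N\times3N}$ that sends $\bx\otimes\by\otimes\bz$ to $(\bx\boxtimes\bz)\by^{\T}$. Call a matrix \emph{separable} if it is a finite sum of matrices $(\bx\boxtimes\bz)(\bx\boxtimes\bz)^{\T}$ with $\bx\in\R^3$ and $\bz\in\R^N$. The tensor $\I$ with $\mat(\I)=I$ satisfies $\langle\I,\bx\otimes\by\otimes\bz\rangle=\by^{\T}(\bx\boxtimes\bz)$. For unit vectors this is at most one, with equality exactly when $\by=\bx\boxtimes\bz$. By~\eqref{eq:tight},
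\begin{equation}\label{eq:sep}
\|\TT\|_*\ge\tr\mat(\TT),\mbox{ with equality if and only if $\mat(\TT)$ is separable.}
\end{equation}

We have to encode the unknowns of~\eqref{eq:lmi} in a matrix all of whose entries are given. The plan is to allow two kinds of terms in a separable decomposition. Terms of the first kind add up to an arbitrary positive semidefinite block. Terms of the second kind are parametrized by a plane, and changing their weights can move this block along the span of the $A_j$'s and in no other direction. The following polynomials make this possible.

\begin{lemma}\label{thm:poly}
Let $A_1,\dots,A_p\in\BS^n$ with $p\ge1$, and let $D=(2p+2)n$. There are distinct integers $\mu_1,\dots,\mu_p$ and vectors of polynomials $\bff\in\R[t]^n$ and $\bg\in\R[t]^q$, with $q\le2D$ and degrees less than $12D$, such that
\begin{enumerate}
\item[(i)] the coefficient of $t^{\mu_j}$ in $\bff\bff^{\T}$ is $2A_j$ for every $j$;
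\item[(ii)] every other power of $t$ that occurs in $\bff\bff^{\T}$ is an entry of $\bg\bg^{\T}$;
\item[(iii)] none of $t^{\mu_j}$, $t^{\mu_j-1}$, $t^{\mu_j-2}$ occurs in $\bg\bff^{\T}$ or in $\bg\bg^{\T}$, for any $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=t^3$, $m_j=(p+2+j)n$ and $\mu_j=3(2D+m_j)$, so that $2n<m_j\le D$. Define
$$
\bff=\tau^D\sum_{a=1}^n\Bigl(\tau^a\be_a+\sum_{j=1}^p\tau^{m_j-a}A_j\be_a\Bigr).
$$
Let the entries of $\bg$ be $1$ and all $\tau^c$ with $2D<c<4D$ and $c\notin\{2D+m_1,\dots,2D+m_p\}$.

For $1\le a,b\le n$ we have $a+b<m_1$ and $(m_i-a)+(m_{i'}-b)\ge2(p+2)n>m_p$. Further, $a+(m_i-b)=m_j$ forces $|m_i-m_j|<n$, so that $i=j$ and $a=b$. The coefficient of $\tau^{2D+m_j}$ in $\bff\bff^{\T}$ is therefore $\sum_a(\be_a\be_a^{\T}A_j+A_j\be_a\be_a^{\T})=2A_j$, which is (i).

The exponents of $\tau$ in $\bff$ lie strictly between $D$ and $2D$. As $1$ is an entry of $\bg$, this gives (ii). It also shows that the exponents of $\tau$ in $\bg\bff^{\T}$ are less than $2D$ or greater than $3D$. Those in $\bg\bg^{\T}$ occur in $\bg$ or are greater than $4D$. None of them is $2D+m_j$, and (iii) follows because all exponents of $t$ are multiples of three.
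\end{proof}

Let $\bs h=(1,t,\dots,t^{12D})^{\T}$, let $\bw=(\bff,\bg)$ be the two vectors stacked, and let $W$ be the constant matrix with $\bw=W\bs h$. For $(s,t)\in\R^2$ define
$$
\bx(s,t)=(1,s,t),\qquad\bz(s,t)=\bigl(\bs h(t),\,s\,\bw(t),\,s^2\bw(t),\,s^3\bg(t)\bigr)\in\R^N,
$$
where $N=12D+1+2n+3q\le38(p+1)n$. We split an arbitrary $\bz\in\R^N$ in the same way as $(\bz^0,\bz^1,\bz^2,\bz^3)$, and we write $\bz^2=(\bu,\bv)$ with $\bu\in\R^n$ and $\bv\in\R^q$.

For $B\in\BS^n$, let $J(B)\in\BS^{3N}$ have the block $B$ in the rows and columns that $x_2\bu$ occupies in $\bx\boxtimes\bz$, and zeros elsewhere. Thus $J(\bu\bu^{\T})=(\bx\boxtimes\bz)(\bx\boxtimes\bz)^{\T}$ for
\begin{equation}\label{eq:special}
\bx=(0,1,0),\qquad\bz=(\bs0,\bs0,(\bu,\bs0),\bs0),
\end{equation}
and $J(B)$ is separable whenever $B\succeq O$. Finally let $d=24D+2$, $K=p\,((d+1)!)^2$ and
$$
E(s,t)=\bigl(\bx(s,t)\boxtimes\bz(s,t)\bigr)\bigl(\bx(s,t)\boxtimes\bz(s,t)\bigr)^{\T},\qquad E_0=K\sum_{s=0}^d\sum_{t=0}^dE(s,t).
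$$
The next lemma is the main step of the reduction.

\begin{lemma}\label{thm:key}
Let $B\in\BS^n$. If~\eqref{eq:lmi} has a solution in $[-1,1]^p$, then $E_0+J(B)$ is separable. If $E_0+J(B)$ is separable, then~\eqref{eq:lmi} has a solution in $\R^p$.
\end{lemma}
\begin{proof}
Each entry of $\bx(s,t)\boxtimes\bz(s,t)$ is a power $s^i$ with $i\le4$ times a polynomial in $t$. The parts with $i=2$ are $s^2\bw$ (twice) and $s^2t\,\bw$. Those with $i=3$ are $x_2\bu=s^3\bff$, $s^3\bg$ (twice) and $s^3t\,\bg$. The only part with $i=4$ is $s^4\bg$. Hence, outside the diagonal block of $x_2\bu$, an entry of $E(s,t)$ of degree six in $s$ is $s^6$, $s^6t$ or $s^6t^2$ times an entry of $\bg\bw^{\T}$. By (i) and (iii), the coefficient of $s^6t^{\mu_j}$ in $E(s,t)$ is exactly $2J(A_j)$.

The degree of $E(s,t)$ in each variable is at most $d$. The Lagrange polynomials for the nodes $0,1,\dots,d$ have coefficients of absolute value at most $(d+1)!$. Interpolation therefore gives
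$$
J(A_j)=\sum_{s,t=0}^d\gamma_{jst}E(s,t)\quad\mbox{with }|\gamma_{jst}|\le K/p.
$$
If $\by\in[-1,1]^p$ solves~\eqref{eq:lmi}, then
$$
E_0+J(B)=J\Bigl(B+\sum_jy_jA_j\Bigr)+\sum_{s,t=0}^d\Bigl(K-\sum_jy_j\gamma_{jst}\Bigr)E(s,t)
$$
is a nonnegative combination of separable matrices.

Conversely, suppose that $E_0+J(B)$ is separable. Consider the following equations, which are linear in $\bx\boxtimes\bz$:
\begin{equation}\label{eq:range}
x_1z^0_{a+1}=x_3z^0_a\ \ (1\le a\le12D),\qquad x_1\bz^1=x_2W\bz^0,\qquad x_1\bz^2=x_2\bz^1,\qquad x_1\bz^3=x_2\bv.
\end{equation}
They hold for every $(\bx(s,t),\bz(s,t))$ and for every pair~\eqref{eq:special}, and so on the whole range of $E_0+J(B)$. This range contains every vector $\bx\boxtimes\bz$ of a separable decomposition. If such a vector has $x_1\ne0$, then~\eqref{eq:range} makes it a multiple of $\bx(s,t)\boxtimes\bz(s,t)$ with $s=x_2/x_1$ and $t=x_3/x_1$. If it has $x_1=0$, then the last equation gives $x_2\bv=\bs0$.

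Subtracting the terms with $x_1\ne0$, we find finitely many real numbers $\gamma_k,s_k,t_k$ such that
$$
J(B)+\sum_k\gamma_kE(s_k,t_k)
$$
is positive semidefinite and its diagonal block of $x_2\bv$ is zero. Define a linear functional on $\R[t]$ by $\varphi(\pi)=\sum_k\gamma_ks_k^6\pi(t_k)$, and apply it to matrices entrywise. The blocks of $x_2\bv$ and $x_2\bu$ read
$$
\varphi(\bg\bg^{\T})=O\quad\mbox{and}\quad B+\varphi(\bff\bff^{\T})\succeq O.
$$
By (i) and (ii), the first relation implies $\varphi(\bff\bff^{\T})=\sum_j2\varphi(t^{\mu_j})A_j$. Thus $y_j=2\varphi(t^{\mu_j})$ solves~\eqref{eq:lmi}.
\end{proof}

The use of the range is the criterion of Horodecki~\cite{H97}. The gap between the cube and $\R^p$ is closed by the standard device of repeated squaring; a reduction to bounded systems also appears in~\cite{BCN26}.

\begin{theorem}\label{thm:exact}
From an instance of semidefinite feasibility one can compute in polynomial time a rational tensor $\TT\in\R^{3\times3N\times N}$ and the rational number $\alpha=\langle\I,\TT\rangle$, such that $\|\TT\|_*=\alpha$ if the instance is feasible and $\|\TT\|_*>\alpha$ otherwise.
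\end{theorem}
\begin{proof}
By Porkolab and Khachiyan~\cite{PK97}, a feasible system~\eqref{eq:lmi} has a solution of norm at most $2^{2^k}$, where $k$ is a fixed polynomial in the input length. Consider the system in $(\bs\xi,\by)$
$$
\xi_1\ge\frac14,\qquad\blk{1}{\xi_{i-1}}{\xi_{i-1}}{\xi_i}\succeq O\ \ (2\le i\le k),\qquad\xi_kB+\sum_jy_jA_j\succeq O.
$$
Any solution has $\xi_k>0$, and $\by/\xi_k$ then solves~\eqref{eq:lmi}. If~\eqref{eq:lmi} is feasible, the choice $\xi_i=2^{-2^i}$ gives a solution with all variables in $[-1,1]$. Write the new system as one block diagonal inequality, apply the construction to it, and let $\mat(\TT)$ be the matrix in Lemma~\ref{thm:key}. Its order and the bit length of its entries are polynomial in the input length. The claim follows from that lemma and~\eqref{eq:sep}.
\end{proof}

Adding zero slices extends the theorem to every $\ell\ge3$. Since $E_0+J(B)$ is affine in $B$, the construction also describes the shape of the unit ball.

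\begin{corollary}\label{thm:universal}
Every projection of a nonempty compact spectrahedron is affinely isomorphic to an affine section of the face $\{\TT\in\R^{3\times3N\times N}:\|\TT\|_*=\langle\I,\TT\rangle=1\}$ for some $N$.
\end{corollary}
\begin{proof}
Write the set as $\{\bs\xi:B(\bs\xi)+\sum_jy_jA_j\succeq O\mbox{ for some }\by\}$ with $B$ affine. By compactness we may scale the $A_j$'s so that $\by$ can always be taken in $[-1,1]^p$. Append the diagonal entry $\beta-\tr B(\bs\xi)$, with $\beta$ so large that the set is unchanged. Then $\alpha=\tr(E_0+J(B(\bs\xi)))$ is a positive constant. The affine map $\bs\xi\mapsto\mat^{-1}(E_0+J(B(\bs\xi)))/\alpha$ is injective because the set is nonempty and bounded. By Lemma~\ref{thm:key} and~\eqref{eq:sep}, its value lies in the face exactly when $\bs\xi$ lies in the set.
\end{proof}

Over the complex numbers, two slices do the work of three. A Hermitian matrix is \emph{separable in $\C^2\otimes\C^n$} if it is a sum of matrices $(\bs a\boxtimes\bs b)(\bs a\boxtimes\bs b)^{\HH}$ with $\bs a\in\C^2$ and $\bs b\in\C^n$.

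\begin{corollary}\label{thm:qubit}
Semidefinite feasibility reduces in polynomial time to deciding separability in $\C^2\otimes\C^n$, and to deciding whether the complex nuclear norm of a tensor in $\C^{2\times2n\times n}$ is at most a given rational number.
\end{corollary}
\begin{proof}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The rank-one orthogonal projectors on $\C^2$ are $P_{\bx}=\frac12(I+\sum_ix_i\sigma_i)$ with $\bx\in\R^3$ and $\|\bx\|=1$. Split $F=\mat(\TT)$ from Theorem~\ref{thm:exact} into $3\times3$ blocks $F_{ij}$, and put
$$
\Phi(F)=\frac14\sum_{i,j=1}^3(\delta_{ij}I+\sigma_i\boxtimes\sigma_j)\boxtimes F_{ij}.
$$
For unit $\bx$, the linear map $\Phi$ sends $\bx\bx^{\T}\boxtimes\bz\bz^{\T}$ to $\frac12(P_{\bx}\boxtimes P_{\bx}+P_{-\bx}\boxtimes P_{-\bx})\boxtimes\bz\bz^{\T}$. So $\Phi(F)$ is separable in $\C^2\otimes\C^{2N}$ if $F$ is separable.

In any case $F$ is a real linear combination of matrices $\bx\bx^{\T}\boxtimes\bz\bz^{\T}$. Every vector in the range of $\Phi(F)$ is thus symmetric in the two factors $\C^2$, and a product vector in this range has the form $\bs a\boxtimes\bs a\boxtimes\bz$. If $\Phi(F)$ is separable, it therefore equals $\sum_kP_{\bx_k}\boxtimes P_{\bx_k}\boxtimes\bz_k\bz_k^{\HH}$. Multiplying by $\sigma_i\boxtimes\sigma_j\boxtimes I$ and taking the trace over the first two factors gives $F=\sum_k\bx_k\bx_k^{\T}\boxtimes\bz_k\bz_k^{\HH}$. Taking real parts shows that $F$ is separable. The second claim follows since~\eqref{eq:sep} holds, by the same argument, for complex tensors whose matrix is Hermitian.
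\end{proof}

\subsection{Two slices and the spectral norm}

We next show that the construction has no counterpart with two real slices. We use a real form of the semidefinite program of Friedland and Li~\cite{FL23}, and the proof follows their argument.

\begin{lemma}\label{thm:sdp}
If $\TT=(T_1|T_2)\in\R^{2\times m\times n}$, then $\|\TT\|_*$ is the minimum of $\frac12(\tr P+\tr Q)$ over $P\in\BS^m$ and $Q\in\BS^n$ with
\begin{equation}\label{eq:two}
\blk{P}{T_1+\mathrm{i}T_2}{(T_1+\mathrm{i}T_2)^{\HH}}{Q}\succeq O.
\end{equation}
\end{lemma}
\begin{proof}
A decomposition in~\eqref{eq:nnorm} with $\bx_k=(\cos\theta_k,\sin\theta_k)$ means that $T_1+\mathrm iT_2=\sum_k\lambda_ke^{\mathrm i\theta_k}\by_k\bz_k^{\T}$. Then $P=\sum_k\lambda_k\by_k\by_k^{\T}$ and $Q=\sum_k\lambda_k\bz_k\bz_k^{\T}$ satisfy~\eqref{eq:two} and have the value $\sum_k\lambda_k$.

Conversely,~\eqref{eq:two} gives $T_1+\mathrm iT_2=P^{1/2}VQ^{1/2}$ for a complex contraction $V$. The contraction $\left[\begin{smallmatrix}O&V\\V^{\T}&O\end{smallmatrix}\right]$ is an average of two unitary matrices. By their spectral decompositions it equals $\sum_ke^{\mathrm i\theta_k}H_k$ with $H_k\succeq O$ and $\sum_kH_k=I$. Averaging with the transpose makes every $H_k$ real, and we may then split them into terms of rank one. A congruence by $\diag(P,Q)^{1/2}$ yields real vectors with $T_1+\mathrm iT_2=\sum_ke^{\mathrm i\theta_k}\by_k\bz_k^{\T}$, $P=\sum_k\by_k\by_k^{\T}$ and $Q=\sum_k\bz_k\bz_k^{\T}$. Hence $\|\TT\|_*\le\sum_k\|\by_k\|\|\bz_k\|\le\frac12(\tr P+\tr Q)$.
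\end{proof}

\begin{proposition}\label{thm:faces}
A tensor $\Z=(Z_1|Z_2)$ with $\|\Z\|_\sigma\le1$ is a certificate of $\TT=(T_1|T_2)$ if and only if
$$
P=T_1Z_1^{\T}+T_2Z_2^{\T}\quad\mbox{and}\quad Q=Z_1^{\T}T_1+Z_2^{\T}T_2
$$
are symmetric and satisfy~\eqref{eq:two}. For rational data this can be tested in polynomial time.
\end{proposition}
\begin{proof}
If the condition holds, then $\|\TT\|_*\le\frac12(\tr P+\tr Q)=\langle\Z,\TT\rangle$. If $\Z$ is a certificate, take a decomposition satisfying~\eqref{eq:tight}. The contraction $V_k=\cos\theta_kZ_1+\sin\theta_kZ_2$ has $\by_k^{\T}V_k\bz_k=1$, so $V_k\bz_k=\by_k$ and $V_k^{\T}\by_k=\bz_k$. Therefore $P=\sum_k\lambda_k\by_k\bz_k^{\T}V_k^{\T}=\sum_k\lambda_k\by_k\by_k^{\T}$, and likewise $Q=\sum_k\lambda_k\bz_k\bz_k^{\T}$. These matrices satisfy~\eqref{eq:two}.
\end{proof}

As $P$ and $Q$ are linear in $\TT$, every proper exposed face of the unit ball is a spectrahedron when $\ell=2$. All faces of a spectrahedron are exposed~\cite{RG95}, so every proper face of the ball, and every affine section of one, is a spectrahedron too. The convex hull of two disjoint discs in the plane is a projection of a compact spectrahedron, but it has non-exposed extreme points. It is thus a section of a proper face for three slices and never for two.

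The spectral norm has no such transition. This is a direct consequence of known algorithms, and we record it for comparison.

\begin{proposition}\label{thm:nc}
For fixed $\ell$ and rational data, deciding whether $\|\TT\|_\sigma\le\alpha$ is in $\mathsf{NC}$. So is approximating $\|\TT\|_\sigma$, or the nuclear norm of a matrix, within an error $\epsilon$ given in binary.
\end{proposition}
\begin{proof}
Let $T(\bx)=\sum_ix_iT_i$. For $\alpha\ge0$, we have $\|\TT\|_\sigma\le\alpha$ if and only if all coefficients of $\det\bigl(\lambda I+\alpha^2\|\bx\|^2I-T(\bx)^{\T}T(\bx)\bigr)$, as a polynomial in $\lambda$, are nonnegative for every $\bx\in\R^\ell$. These coefficients are polynomials of degree at most $4n$ in the $\ell+1$ variables $(\alpha,\bx)$, and they can be computed in $\mathsf{NC}$~\cite{B84}. Decision and quantifier elimination over the reals are in $\mathsf{NC}$ for densely given polynomials in a fixed number of variables~\cite{R92}. This proves the first claim.

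Eliminating $\bx$ gives a list of nonzero polynomials in $\alpha$, one of which vanishes at $\|\TT\|_\sigma$. All their roots can be approximated within $\epsilon/2$ in $\mathsf{NC}$~\cite{N94}. Add $\epsilon/2$ to the real part of each approximation, test these numbers in parallel, and output the least that is an upper bound of $\|\TT\|_\sigma$. For a matrix $T$, apply~\cite{N94} to the characteristic polynomial of $\left[\begin{smallmatrix}O&T\\T^{\T}&O\end{smallmatrix}\right]$.
\end{proof}

\section{Complexity of approximation}\label{sec:approx}

Two slices cannot reproduce a general semidefinite program on a face, but they can come arbitrarily close to its value. We take the program in the form of matrix nuclear norm minimization. For $C,A_1,\dots,A_p\in\BS^n$, norm duality gives
\begin{equation}\label{eq:target}
v:=\min_{\by\in\R^p}\Bigl\|C+\sum_jy_jA_j\Bigr\|_*=\max\left\{\langle C,X\rangle:X\in\BS^n,\ \|X\|_\sigma\le1,\ \langle A_j,X\rangle=0\mbox{ for all }j\right\}.
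\end{equation}
This covers every semidefinite program with known bounds on an optimal solution and a Lagrange multiplier. Indeed, if $\min\{\bs b^{\T}\by:S(\by)\succeq O\}$ has a multiplier of spectral norm at most $2\beta$, then $\beta(\|S(\by)\|_*-\tr S(\by))$ is an exact penalty. Its value is therefore
$$
\min_{\by}\left\|\diag\bigl(\beta S(\by),\,\gamma+\bs b^{\T}\by-\beta\tr S(\by)\bigr)\right\|_*-\gamma
$$
for any $\gamma$ that makes the last diagonal entry nonnegative at an optimal solution.

Let $\vct A=\sum_a\be_a\boxtimes A\be_a$ and $U=(\vct A_1,\dots,\vct A_p)$. We assume that the $A_j$'s are linearly independent, so $p\le n^2$, and we fix an integer $\kappa>n$ with
\begin{equation}\label{eq:kappa}
\|C\|\le\kappa,\qquad\|U\|\le\kappa,\qquad\|U\by\|\ge\|\by\|/\kappa\mbox{ for all }\by.
\end{equation}
For integer data there is always such a $\kappa$ of polynomial bit length, because $\det(U^{\T}U)\ge1$. We write $O^*(\delta)$ for a quantity of absolute value at most $\kappa^c\delta$, where $c$ is a universal constant.

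\subsection{Constants and weights}

For a real square matrix $A$ and positive semidefinite $G$ and $H$ of the same order, let
$$
\eta(A,G,H):=\min\left\{\tr X:X=X^{\T},\ \blk{X-G}{A}{A^{\T}}{X-H}\succeq O\right\},\qquad\nu(A):=\eta(A,O,O).
$$
The number $\nu(A)$ is the dual of the numerical radius~\cite[Theorem 3.3]{FL23}. We first express it as a nuclear norm.

\begin{lemma}\label{thm:radius}
$\nu(A)=\|(T_1|T_2)\|_*$ for $T_1=\frac14\blk{A+A^{\T}}{O}{O}{A+A^{\T}}$ and $T_2=\frac14\blk{O}{A-A^{\T}}{A^{\T}-A}{O}$.
\end{lemma}
\begin{proof}
Let $V=\frac1{\sqrt2}(1,-\mathrm i)^{\T}\boxtimes I$. The matrix $(V,\overline V)$ is unitary, and $2(T_1+\mathrm iT_2)=VAV^{\HH}+\overline VA^{\T}V^{\T}$. If $X$ is feasible for $\nu(A)$, then $P=Q=\frac12\diag(X,X)=\frac12(VXV^{\HH}+\overline VXV^{\T})$ satisfy~\eqref{eq:two} with the value $\tr X$. Conversely, given~\eqref{eq:two}, put $P_1=V^{\HH}PV$ and $Q_1=V^{\HH}QV$. Compressing by $V$, and by $\overline V$ with the two blocks exchanged, gives
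$$
\blk{P_1}{A/2}{A^{\T}/2}{Q_1}\succeq O\quad\mbox{and}\quad\blk{\overline{Q_1}}{A/2}{A^{\T}/2}{\overline{P_1}}\succeq O.
$$
The real part of the sum shows that $X=\operatorname{Re}(P_1+Q_1)$ is feasible, and $\tr X=\frac12(\tr P+\tr Q)$.
\end{proof}

The constants $G$ and $H$ can be produced by a large block that holds part of the variable in place.

\begin{lemma}\label{thm:constants}
Let $A,G,H$ have order $k$, with $G,H\succeq O$. Let $\Gamma=\diag(G,H)$, $K=\tr\Gamma+k\|A\|_\sigma$, $V_1=(I,O)^{\T}$ and $V_2=(O,I)^{\T}$. For $L\ge1$, the matrix
$$
\widehat A=\begin{bmatrix}A&LV_1^{\T}\Gamma&O\\O&O&L^2\Gamma\\L\Gamma V_2&O&O\end{bmatrix}\in\R^{5k\times5k}
$$
satisfies $0\le\eta(A,G,H)+2L^2\tr\Gamma-\nu(\widehat A)\le4kK/L$.
\end{lemma}
\begin{proof}
Write $\eta=\eta(A,G,H)$. Since $G+H+\|A\|_\sigma I$ is feasible, $\eta\le K$. Let $X$ be optimal for $\eta$, and put $\widehat X=\diag(X,L^2\Gamma,L^2\Gamma)$. With $\Gamma[\bu]=\bu^{\T}\Gamma\bu$, the quadratic form of $\left[\begin{smallmatrix}\widehat X&\widehat A\\\widehat A^{\T}&\widehat X\end{smallmatrix}\right]$ at $(\bu_0,\bu_1,\bu_2,\bv_0,\bv_1,\bv_2)$ is
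$$
\bu_0^{\T}(X-G)\bu_0+2\bu_0^{\T}A\bv_0+\bv_0^{\T}(X-H)\bv_0+\Gamma[V_1\bu_0+L\bv_1]+\Gamma[V_2\bv_0+L\bu_2]+L^2\Gamma[\bu_1+\bv_2]\ge0.
$$
This proves the first inequality.

Now let $\widehat X$ be optimal for $\nu(\widehat A)$, and write the same block matrix as the Gram matrix of $(P_0,LP_1,LP_2,Q_0,LQ_1,LQ_2)$. Then $P_a^{\T}P_b=Q_a^{\T}Q_b$ for all $a,b$, the products $P_0^{\T}Q_2$, $P_1^{\T}Q_0$ and $P_2^{\T}Q_1$ vanish, and
$$
P_0^{\T}Q_0=A,\qquad P_0^{\T}Q_1=V_1^{\T}\Gamma,\qquad P_1^{\T}Q_2=\Gamma,\qquad P_2^{\T}Q_0=\Gamma V_2.
$$
Put $X=P_0^{\T}P_0$ and $\Delta=P_1-Q_2$. As $\|P_1\|^2+\|Q_2\|^2=2\tr\Gamma+\|\Delta\|^2$, we have
\begin{equation}\label{eq:cost}
\nu(\widehat A)=\tr X+2L^2\tr\Gamma+L^2\|\Delta\|^2.
\end{equation}
The first inequality now gives $\|P_0\|^2=\|Q_0\|^2\le K$, $\|\Delta\|^2\le K/L^2$ and $\|P_1\|^2+\|Q_2\|^2\le3K$. Hence $P_1^{\T}P_1-\Gamma=P_1^{\T}\Delta$ and $P_2^{\T}P_2-\Gamma=-\Delta^{\T}Q_2$ have norms at most $2K/L$. Likewise $P_0^{\T}P_1=P_0^{\T}\Delta$ and $P_0^{\T}P_2=-Q_0^{\T}\Delta$ have norms at most $K/L$. The Gram matrix of $(P_0-Q_1V_1,\,Q_0-P_2V_2)$ is
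$$
\blk{X-G}{A}{A^{\T}}{X-H}+\blk{V_1^{\T}(P_1^{\T}P_1-\Gamma)V_1}{-F}{-F^{\T}}{V_2^{\T}(P_2^{\T}P_2-\Gamma)V_2},
$$
where $F=P_0^{\T}P_2V_2+V_1^{\T}P_1^{\T}P_0$. The second summand has spectral norm at most $4K/L$. So $X+(4K/L)I$ is feasible for $\eta$, and~\eqref{eq:cost} gives the second inequality.
\end{proof}

Weights and constants of either sign come for free. If $R$ has full column rank and $G,H\preceq\beta I$ are symmetric, then
\begin{multline}\label{eq:weights}
\min\left\{\langle R^{\T}R,X\rangle:\blk{X+G}{A}{A^{\T}}{X+H}\succeq O\right\}\\
=\eta\left(RAR^{\T},R(\beta I-G)R^{\T},R(\beta I-H)R^{\T}\right)-\beta\|R\|^2.
\end{multline}
To see this, map a feasible $X$ on the left to $X'=R(X+\beta I)R^{\T}$. In the other direction, map $X'$ to $R^+X'(R^+)^{\T}-\beta I$, where $R^+$ is the pseudoinverse. The value does not increase, because $X'\succeq O$ and $RR^+$ is an orthogonal projector.

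\subsection{Linear constraints}

Problem~\eqref{eq:weights} still has no linear constraints. We shall impose them through the curvature of the semidefinite cone, which can penalize an expression of the form $U^{\T}YQ$. Let us first bring the constraints of~\eqref{eq:target} into this form.

Let $\Pi_2$ and $\Pi_3$ be the $n\times n$ matrices of the permutations $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$. Define orthogonal projectors of order $n^2$ by
$$
Q_1=\be_1\be_1^{\T}\boxtimes I,\quad Q_2=\tfrac12(I+\Pi_2)\boxtimes I,\quad Q_3=\tfrac12(I+\Pi_3)\boxtimes I,\quad Q_4=\tfrac1n(\vct I)(\vct I)^{\T},\quad Q_5=O.
$$
Put $U_t=I-Q_t$ for $t\le3$, $U_4=U$ and $U_5=O$. The fifth pair only serves to make the number of pairs odd. That three projectors can generate a full matrix algebra goes back to Davis~\cite{D55}.

\begin{lemma}\label{thm:linear}
Let $\mathbb L=\{X\in\BS^n:\langle A_j,X\rangle=0\mbox{ for all }j\}$. If $X\in\mathbb L$, then $U_t^{\T}(I\boxtimes X)Q_t=O$ for all $t$. If $Y\in\BS^{n^2}$ and $\|U_t^{\T}YQ_t\|_\sigma\le\delta$ for all $t$, then $\|Y-I\boxtimes X\|_\sigma=O^*(\delta)$ for some $X\in\mathbb L$.
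\end{lemma}
\begin{proof}
The matrix $I\boxtimes X$ commutes with $Q_1,Q_2,Q_3$, and $U^{\T}(I\boxtimes X)\vct I=(\langle A_j,X\rangle)_j$. This gives the first claim.

For $t\le3$, the commutator $YQ_t-Q_tY=U_tYQ_t-Q_tYU_t$ has spectral norm at most $2\delta$. Each $\be_a$ is reached from $\be_1$ by applying $\Pi_2$ and $\Pi_3$ alternately. So $E_{ab}=\be_a\be_b^{\T}\boxtimes I$ is a product of at most $2n$ of the contractions $Q_1$, $2Q_2-I$ and $2Q_3-I$, and $\|YE_{ab}-E_{ab}Y\|_\sigma\le8n\delta$. If $X'$ is the first diagonal block of $Y$, then $I\boxtimes X'=\sum_aE_{a1}YE_{1a}$ is within $8n^2\delta$ of $\sum_aE_{aa}Y=Y$. The condition for $t=4$ now gives $\|U^{\T}\vct X'\|=O^*(\delta)$. By~\eqref{eq:kappa}, the orthogonal projection $X$ of $X'$ onto $\mathbb L$ is within $O^*(\delta)$ of $X'$.
\end{proof}

For an integer $M\ge\kappa^2$, let
$$
B_t=M^3Q_t+M^7(I-Q_t),\quad\Lambda_t=M^2I+M^6U_tU_t^{\T},\quad C_0=\be_1\be_1^{\T}\boxtimes C,\quad C_1=C_0-\frac{C_0^2}{4M^2}.
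$$
The small correction in $C_1$ will give the weights a rational factorization. Consider the following program in $Y_0,\dots,Y_5\in\BS^{n^2}$:
\begin{equation}\label{eq:chain}
\begin{array}{ll}
\min&-\langle C_1,Y_0\rangle+\sum_{t=1}^5\langle\Lambda_t,Y_{t-1}+Y_t\rangle\\[1mm]
\mbox{s.t.}&Y_0+I\succeq O,\quad Y_5+I\succeq O,\quad\blk{Y_{t-1}+B_t}{B_t}{B_t}{Y_t+B_t}\succeq O\quad(1\le t\le5).
\end{array}
\end{equation}
Roughly speaking, the $t$th link enforces $Y_t\approx-Y_{t-1}$ and charges $M^3\|U_t^{\T}Y_{t-1}Q_t\|^2$.

\begin{lemma}\label{thm:chain}
The optimal value of~\eqref{eq:chain} is $-v+O^*(1/M)$.
\end{lemma}
\begin{proof}
Put $S_t=Y_{t-1}+Y_t$. Evaluating the quadratic form of the $t$th link at $(\bu+\bv,-\bu)$ shows that this constraint is equivalent to
\begin{equation}\label{eq:link}
\blk{S_t}{Y_{t-1}}{Y_{t-1}}{B_t+Y_{t-1}}\succeq O.
\end{equation}

For the upper bound, let $X$ be optimal in~\eqref{eq:target}. Start from $Y_0=(1-\frac1M)I\boxtimes X$, and define $S_t=2Y_{t-1}B_t^{-1}Y_{t-1}$ and $Y_t=S_t-Y_{t-1}$. Since $M\ge4$, induction gives
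$$
\|S_t\|_\sigma\le2M^{-3},\qquad\|Y_t-(-1)^tY_0\|_\sigma\le2tM^{-3},\qquad\|Y_t\|_\sigma\le1.
$$
In particular $B_t+Y_{t-1}\succeq B_t/2$, so~\eqref{eq:link} holds and the point is feasible. By Lemma~\ref{thm:linear}, $U_t^{\T}Y_0Q_t=O$, whence $\|U_t^{\T}Y_{t-1}Q_t\|=O^*(M^{-3})$. It follows that
$$
\langle\Lambda_t,S_t\rangle=M^2\tr S_t+2M^3\|U_t^{\T}Y_{t-1}Q_t\|^2+\frac2M\|U_t^{\T}Y_{t-1}(I-Q_t)\|^2=O^*(1/M).
$$
As $\langle C_1,Y_0\rangle=v+O^*(1/M)$, the upper bound is proved.

For the lower bound, the zero point is feasible, so it suffices to consider feasible points of nonpositive value. By~\eqref{eq:link}, $S_t\succeq O$. With $s=\sum_t\tr S_t$ we have $\|Y_t-(-1)^tY_0\|_\sigma\le s$, and the two end constraints give $-I\preceq Y_0\preceq(1+s)I$. Since $\|C_1\|_*\le\kappa^2$,
$$
M^2s+M^6\sum_t\tr(U_t^{\T}S_tU_t)\le\langle C_1,Y_0\rangle\le\kappa^2(1+s).
$$
Hence $s\le2\kappa^2/M^2\le1$, $\|Y_t\|_\sigma\le3$ and $\tr(U_t^{\T}S_tU_t)\le2\kappa^2M^{-6}$. Compressing~\eqref{eq:link} by $\diag(U_t,Q_t)$ yields
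$$
\|U_t^{\T}Y_{t-1}Q_t\|_\sigma^2\le\|U_t^{\T}S_tU_t\|_\sigma\,(M^3+3)=O^*(M^{-3}).
$$
Therefore $\|U_t^{\T}Y_0Q_t\|_\sigma=O^*(1/M)$ for all $t$. By Lemma~\ref{thm:linear}, $Y_0$ is within $O^*(1/M)$ of $I\boxtimes X$ for some $X\in\mathbb L$, and $\|X\|_\sigma\le1+O^*(1/M)$. As $\langle C,X\rangle\le v\|X\|_\sigma$ and $v\le\kappa^2$, the value of the point is at least $-\langle C_1,Y_0\rangle\ge-v-O^*(1/M)$.
\end{proof}

The pieces now fit together.

\begin{theorem}\label{thm:approx}
Given integer matrices $C,A_1,\dots,A_p\in\BS^n$, an integer $\kappa>n$ satisfying~\eqref{eq:kappa} and a rational $\epsilon\in(0,1)$, one can compute in logarithmic space a rational tensor $\TT\in\R^{2\times N\times N}$ with $N\le200n^2$ and a rational number $\alpha$ such that
$$
\Bigl|\,\alpha-\|\TT\|_*-\min_{\by}\Bigl\|C+\sum_jy_jA_j\Bigr\|_*\Bigr|\le\epsilon.
$$
All numerators and denominators are at most $(\kappa/\epsilon)^{O(1)}$ in absolute value.
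\end{theorem}
\begin{proof}
Take matrices with $6\times6$ blocks of order $n^2$, indexed by $0,\dots,5$. Let $A$ have the block $B_t$ in position $(t-1,t)$ for $1\le t\le5$ and zeros elsewhere. Put $G=\diag(B_1,\dots,B_5,I)$ and $H=\diag(I,B_1,\dots,B_5)$. Define
$$
R_0=\begin{bmatrix}MI-\frac{C_0}{2M}\\M^3U_1^{\T}\end{bmatrix},\quad R_t=\begin{bmatrix}MI\\M^3U_t^{\T}\end{bmatrix}\ (1\le t\le5),\quad R=\diag\left(R_0,\begin{bmatrix}R_1\\R_2\end{bmatrix},\dots,\begin{bmatrix}R_4\\R_5\end{bmatrix},R_5\right).
$$
Then $R$ has full column rank and $k\le20n^2$ rows, and
$$
R^{\T}R=\diag(\Lambda_1-C_1,\Lambda_1+\Lambda_2,\dots,\Lambda_4+\Lambda_5,\Lambda_5).
$$
For $X=\diag(Y_0,\dots,Y_5)$, the problem on the left of~\eqref{eq:weights} is~\eqref{eq:chain}. For a general $X$, the objective depends only on the diagonal blocks, and the matrices in~\eqref{eq:chain} are principal submatrices of the constraint matrix. The two problems thus have the same value.

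Apply~\eqref{eq:weights} with $\beta=M^7$, then Lemma~\ref{thm:constants}, and then Lemma~\ref{thm:radius}. This produces a tensor with $N=10k$. By Lemma~\ref{thm:chain}, the number $\alpha=M^7\|R\|^2+2L^2\tr\Gamma$ satisfies
$$
\bigl|\alpha-\|\TT\|_*-v\bigr|\le O^*(1/M)+4kK/L,
$$
where $K\le M^{O(1)}$. It remains to take $M$, and then $L$, to be sufficiently large fixed powers of $\lceil\kappa/\epsilon\rceil$. The output is formed by a bounded number of matrix sums and products, with divisions only by $2$, $n$ and $M$. This gives the bounds on the entries and on the space.
\end{proof}

When $p$ is of order $n^2$, a dense instance of~\eqref{eq:target} has $\Theta(n^4)$ entries. The tensor then has only a constant factor more entries than the program that it solves.

\subsection{Parallel approximation}

The FPTAS of~\cite{HJL22} for the spectral norm treats its grid points independently, and Proposition~\ref{thm:nc} shows that even high accuracy can be reached in parallel. Parallel methods exist for some classes of semidefinite programs, such as that of~\cite{JY11}, but their depth is polynomial in $\frac1\epsilon$. The polynomial bound on the entries in Theorem~\ref{thm:approx} gives evidence that the depth cannot be made polylogarithmic in $\frac1\epsilon$ for the nuclear norm, even with a number of processors polynomial in $\frac1\epsilon$.

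\begin{corollary}\label{thm:parallel}
Approximating the nuclear norm of a rational $2\times n\times n$ tensor within an error given in binary is $\mathsf P$-hard. If it can be approximated within relative error $1/n$ in $\mathsf{NC}$, then $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{corollary}
\begin{proof}
Consider linear inequalities $r_i(\by)\ge0$ with integer coefficients that include $0\le y_j\le1$ for all $j$. Suppose that either the system is feasible, or every $\by$ violates some inequality by at least $\delta$. Let $\gamma$ be the sum of the absolute values of all coefficients, including the constant terms. The diagonal matrix with entries $r_i(\by)$ and $\gamma-\sum_ir_i(\by)$ has trace $\gamma$. Its least nuclear norm is $\gamma$ in the first case and at least $\gamma+2\delta$ in the second. The corresponding $U$ contains an identity matrix, so $\kappa$ can be taken polynomial in $\gamma$ and the number of inequalities. Theorem~\ref{thm:approx} with $\epsilon=\delta/4$ gives a tensor whose nuclear norm, known within $\delta/4$, distinguishes the two cases.

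For the first claim we use the usual linear system for the value of a circuit of NAND gates, which is a $\mathsf P$-complete problem~\cite{GHR95}. Fix the inputs, require $y\ge1$ at the output, and impose $y_g\ge1-y_a$, $y_g\ge1-y_b$ and $y_g\le2-y_a-y_b$ at a gate $g$ with inputs $a,b$. The system is feasible if the output is true. If no inequality is violated by more than $\delta'$, then the $i$th variable in topological order is within $(2^i-1)\delta'$ of its Boolean value. So $\delta=2^{-k}$ works for a circuit with $k$ nodes.

For the second claim we use a theorem of Feige and Kilian~\cite{FK97}. Every language in $\mathsf{EXP}$ has a game in which a randomized polynomial-time referee exchanges polynomially many private messages with two players. Under optimal play, the first player wins with probability at least $\frac23$ on words of the language and at most $\frac13$ on other words. We may assume that in each round each player receives one question and returns one answer, all of the same length.

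We write the game as a linear system, following~\cite{KM92}. A history of a player is a sequence of questions $q$ and answers $a$. For complete histories $h,h'$ of the two players, let $\pi(h,h')$ be the probability that the referee, on receiving these answers, asks these questions and declares the first player the winner. Strategies of the first player correspond to plans $w\ge0$ with
$$
w(\emptyset)=1,\qquad\sum_aw(h,q,a)=w(h).
$$
Against $w$, the least winning probability that the second player can enforce is $u(\emptyset)$, where
$$
u(h')=\sum_hw(h)\pi(h,h')\mbox{ for complete }h',\quad u(h',q)=\min_au(h',q,a),\quad u(h')=\sum_qu(h',q)\mbox{ otherwise}.
$$
All these values lie in $[0,1]$. Replace each minimum by the inequalities $u(h',q)\le u(h',q,a)$, and add $u(\emptyset)\ge\frac23$ and the bounds $0$ and $1$. The resulting system is feasible for words of the language.

Write $\Theta$ for quantities bounded by $2$ to a polynomial in the length of the word. Suppose that all constraints hold up to $\delta'$. Correcting $w$ from the root downwards gives a true plan within $\Theta\delta'$ of it. Going from the leaves upwards, $u$ then exceeds the true values for this plan by at most $\Theta\delta'$. In both passes there are polynomially many levels, and each multiplies the error bound by at most $\Theta$. For a word outside the language we obtain $\frac23\le\frac13+\Theta\delta'$, so $\delta=1/\Theta$ works.

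After clearing denominators, the system has size $\Theta$, and its coefficients are bounded by $\Theta$ and computable in polynomial space. The same holds for the tensor. Pad the tensor with zeros to a side $n\le\Theta$ with $\|\TT\|_*/n\le\delta/4$. An $\mathsf{NC}$ algorithm can be simulated in space polylogarithmic in the size of its input. Recomputing the entries of the tensor whenever they are needed, we decide the language in polynomial space.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For real tensors with a fixed number of slices, the two norms differ as follows. Approximation refers to an error given in binary, and the polynomial-time upper bounds for it are those of~\cite{HJL22}.

\begin{center}\small
\begin{tabular}{|l|ccc|}
\hline
&$\ell=1$&$\ell=2$&fixed $\ell\ge3$\\\hline
Spectral norm, exact or approximate&$\mathsf{NC}$&$\mathsf{NC}$&$\mathsf{NC}$\\
Nuclear norm, approximate&$\mathsf{NC}$&$\mathsf P$-complete&$\mathsf P$-complete\\
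Checking a certificate of the nuclear norm&$\mathsf P$&$\mathsf P$&hard for semidefinite feasibility\\\hline
\end{tabular}
\end{center}

The nuclear norm thus passes through two transitions inside the range where it can be approximated in polynomial time. The second slice brings in semidefinite optimization up to an arbitrarily small error, and the third brings it in exactly. By Lemma~\ref{thm:sdp} and Theorem~\ref{thm:exact}, semidefinite feasibility lies, under polynomial-time reductions, between deciding $\|\TT\|_*\le\alpha$ for two slices and deciding it for three.

We do not know whether either of these two reductions can be reversed. Proposition~\ref{thm:faces} excludes our construction for two slices, but it does not decide $\|\TT\|_*\le\alpha$ when no certificate is given. Even for block diagonal matrices, that question contains the comparison of a sum of square roots with an integer. It also remains open whether the exact problem for any fixed $\ell$ reduces to the case $\ell=3$.

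\end{document}
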